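# How to Invert Leverage Scores Globally?

Claude

*Autonomous unpublished manuscript*

## Abstract

The inverting leverage score problem asks for $x\in\mathbb R^d$, given $A\in\mathbb R^{n\times d}$, $b\in\mathbb R^n$ and the leverage scores of $\operatorname{diag}(Ax-b)^{-1}A$. Li, Song, Wang, Yin and Yu analyzed a Newton method for a regularized version of it. That method must start near the optimum, and its time bound is at least $n^3$ per iteration.

We solve the problem without regularization, starting from any point $x_0$ at which $Ax_0-b$ has the correct signs. The total time is that of one leverage score computation, up to factors polylogarithmic in $n$, the accuracy, and the ratio between initial and true slacks. The same method replaces the subpolynomial overhead in the frame scaling algorithm of Jambulapati, Li and Tian by a polylogarithmic one.

The problem becomes NP-hard if the signs are unknown or if the target is an arbitrary vector. For indecomposable $A$ and randomly perturbed $b$, however, exact scores determine $x$ in polynomial time with no sign information once $n\ge d+2$. This threshold is sharp.

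## 1 Introduction

The leverage score of a row measures its influence on a least-squares fit. When the rows are reweighted according to a hidden parameter, one can ask whether the scores reveal that parameter. This question was formalized in [LSW+24].

**Definition 1.1** (Inverting leverage score problem). Let $A\in\mathbb R^{n\times d}$ have rank $d$, with $n\ge2$, and let $b\in\mathbb R^n$. Put $s(x):=Ax-b$. When no entry of $s(x)$ vanishes, put $A(x):=\operatorname{diag}(s(x))^{-1}A$ and let $\sigma(x)\in\mathbb R^n$ be the diagonal of $A(x)(A(x)^\top A(x))^{-1}A(x)^\top$. Given target scores $c\in[0,1]^n$, the problem is
$$\min_x\ \|\sigma(x)-c\|_2 .$$

We call the entries of $s(x)$ *slacks*. A *cell* is a maximal set of points whose slacks have the same nonzero signs, for example $\{x:Ax>b\}$. The motivating case is $c=\sigma(x^*)$ for a hidden $x^*$.

**Challenge and Contribution.** The loss is not convex. The analysis in [LSW+24] therefore treats
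$$\tfrac12\|\sigma(x)-c\|_2^2+\tfrac12\|\operatorname{diag}(w)Ax\|_2^2 .$$
When $c=\sigma(x^*)$, this function has gradient $A^\top\operatorname{diag}(w)^2Ax^*$ at $x^*$. So its minimizer is in general not the hidden parameter. The Newton guarantee also needs a start within $0.1\,l/M$ of that minimizer, where $l$ is the strong convexity parameter and $M$ is the Lipschitz constant of the Hessian.

We remove the regularizer and the closeness assumption, and we lower the running time. We first find row weights with the prescribed scores, using a new Newton step and a new sparsifier for its Hessian. We then round the weights to a parameter. The rounding works even when the scores determine the weights very poorly.

**Our Result.**

**Theorem 1.2** (Main result, informal version of Theorem F.2). *Let $c=\sigma(x^*)$. Let $x_0$ be any point in the cell of $x^*$, and suppose that each slack at $x_0$ is within a factor $\kappa$ of the same slack at $x^*$. A randomized algorithm finds $x$ with $\|\sigma(x)-c\|_2\le\epsilon$, using $O(\log(n\kappa)\log(n\kappa/\epsilon))$ Newton steps and total time*
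$$\mathcal T_{\rm mat}(n,d,d)\cdot\operatorname{polylog}(n\kappa/\epsilon).$$
*If the Hessian of $\frac12\|\sigma(\cdot)-c\|_2^2$ at $x^*$ is at least $l\cdot I$, then also $\|x-x^*\|_2\le\epsilon/\sqrt l$. Errors of size $\epsilon^2/\operatorname{poly}(n\kappa)$ in $c$ are allowed.*

Here $\mathcal T_{\rm mat}(n,d,d)=O(nd^{\omega-1})$ is the standard cost of evaluating $\sigma(x)$ once. The running time does not involve $\|A\|$, the singular values of $A(x)$, or $l$. Asking for $\|x-x^*\|_2\le\epsilon$ puts $l$ only inside the logarithms.

| Method | Loss | Start | Total time |
|---|---|---|---|
| Newton method of [LSW+24] | regularized | within $0.1\,l/M$ | $O(n\,\mathcal T_{\rm mat}(d,n,n)\log(1/\epsilon))$ |
| Theorem 1.2 | original | anywhere in the cell | $\mathcal T_{\rm mat}(n,d,d)\operatorname{polylog}(n\kappa/\epsilon)$ |

With schoolbook multiplication, the leading term falls from $n^3d$ to $nd^2$.

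The first stage of our algorithm solves *frame scaling*, which includes computing a Forster transform.

**Theorem 1.3** (Informal version of Theorem F.1). *Suppose that some row weights with logarithms bounded by $\rho\ge1$ give $A$ the leverage scores $c$. Then weights attaining $c$ to accuracy $\epsilon$ can be found in time $\rho\cdot\mathcal T_{\rm mat}(n,d,d)\cdot\operatorname{polylog}(n\rho/\epsilon)$.*

To our knowledge, the best earlier bounds in terms of $\rho$ are those of [JLT25]. Suppressing the dependence on $\min_i c_i$, they are $\rho\, nd^{\omega-1}(n\rho/\epsilon)^{o(1)}$ and $\rho\, n^2d^{\omega-2}\operatorname{polylog}(n\rho/\epsilon)$. Theorem 1.3 combines the leading term of the first with the overhead of the second.

Theorem 1.2 assumes that the signs are known and that $c$ is close to a true score vector. Neither assumption can simply be dropped.

**Theorem 1.4** (Informal version of Theorem F.3). *For every fixed $\beta>0$, it is NP-hard to distinguish instances with optimal loss $0$ from instances with optimal loss at least $n^{1/2-\beta}$. For arbitrary targets $c$, minimizing the loss is NP-hard even over a given cell.*

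The loss never exceeds $\sqrt n$, so the exponent $1/2$ is optimal. Random perturbation removes the difficulty with signs.

**Theorem 1.5** (Informal version of Theorem F.4). *Fix a rational $A$ that is connected in the sense of Definition 4.3, and fix a rational $x^*$. Let the entries of $b$ be independent, each with $2n^2+\log_2(1/\delta)$ bits of min-entropy. With probability $1-\delta$, the following holds. If $n\ge d+2$, then $x^*$ is computed exactly from $(A,b,\sigma(x^*))$ in polynomial time. If $n=d+1$, then $2^d$ different points have the scores $\sigma(x^*)$.*

Theorem 1.5 uses exact scores, and we do not claim that it tolerates noise.

**Notations.** Scalar functions and division act on vectors entrywise, and $\circ$ is the entrywise product. We write $\mathbf 1$ for the all-ones vector and $e_i$ for a standard basis vector. For $M\succeq0$, put $\|v\|_M:=(v^\top Mv)^{1/2}$. The cost of multiplying an $n\times d$ matrix by a $d\times k$ matrix is $\mathcal T_{\rm mat}(n,d,k)$, and $\omega$ is the matrix multiplication exponent.

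Theorems 1.2 and 1.3 count operations on real numbers, including $\exp$, $\log$ and random draws. Theorems 1.4 and 1.5 concern bit complexity.

**Roadmap.** Section 2 reviews earlier work and Section 3 outlines the method. Section 4 restates the problem in terms of weights. Sections 5 and 6 describe the resulting gradient and Hessian. Sections 7 and 8 give the two stages of the algorithm, and Section 9 concludes. All proofs are in the appendix.

## 2 Related Work

**Leverage Score.** Finding weights with prescribed leverage scores goes back to Barthe [Bar98] and Forster [For02]. The convex potential we use is Barthe's. Dadush and Ramachandran [DR24] gave a strongly polynomial algorithm.

The work closest to Theorem 1.3 is [JLT25]. It exploits the fact that the Hessian of Barthe's potential is a graph Laplacian, proves that this Hessian is stable in $\ell_\infty$, and sparsifies it to within a subpolynomial factor. We follow that outline, and Lemma 6.1 is their stability bound in differential form. Their sparsifier works for any Laplacian given by matrix-vector products. Ours is more accurate because it uses the low rank structure of this particular Laplacian.

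**Inverting Problem.** After [LSW+24], the paper [LSXY24] studied inversion of the gradient of the loss, with a sketched Hessian. It also treats a regularized objective from a good initial point.

We show that unknown signs lead to a form of real phase retrieval, which is known to be NP-hard [FMNW14]. Lattice reduction solves phase retrieval with Gaussian measurements [AHSS17, SZB21], following the subset sum method of [LO85]. Theorem 1.5 borrows this idea. In our setting the matrix is arbitrary, only the offset is random, and the magnitudes have an unknown common scale.

**Second-Order Method.** Box-constrained Newton methods for scaling were introduced in [CMTV17, ALOW17] and are used in [JLT25]. Our exponential penalty is adapted from [CMTV17]. Doikov [Doi23] obtained global linear convergence by adding a multiple of $\|\nabla f\|_2 I$ to the Hessian, with an iteration count proportional to a Euclidean diameter. Our step is a coordinatewise analogue, and its count is proportional to an $\ell_\infty$ radius.

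**Sparsification.** We sample by sketched effective resistances [SS11] and repeatedly halve a ridge term [LMP13, KLM+14]. Sampling along a binary tree [GKMV19] and sampling with sketched conditional probabilities [WZ20] are also known techniques. We apply them to a low rank commutator.

## 3 Technique Overview

**Passing to Weights.** As a function of the logarithms $y$ of the squared row weights, the score vector is the gradient of a convex function. Its Hessian $H$ is the Laplacian with edge weights $P_{ij}^2$, where $P$ projects onto the weighted column space.

**A Newton Step That Stays in a Box.** If $g$ and $M$ are the gradient and Hessian of our objective $F$, we move by $-(M+4\operatorname{diag}|g|)^{-1}g$. By the maximum principle, every coordinate of this step is at most $1/4$ in absolute value. No constrained subproblem is needed. The potential $5F+\|\nabla F\|_1$ falls by at least $\|g\|_1/2$ at each step.

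**Sparsifying the Hessian.** Sampling by effective resistance reduces to sampling pairs with probability proportional to $P_{ij}^2(z_i-z_j)^2$, for a few vectors $z$. These numbers are the squared entries of $\operatorname{diag}(z)P-P\operatorname{diag}(z)$, which has rank at most $2d$. This lets us sparsify $H$ in time nearly linear in $nd$.

**Returning to the Parameter.** If $H$ has tiny eigenvalues, the computed weights may be far from the weights of every parameter. We correct them by a positive vector $u$ that has small $\|u\|_H$ and satisfies a dense affine constraint $(I-P)u=p$.

When $\|u\|_H$ is small, $\operatorname{diag}(u)$ nearly commutes with $P$, so the constraint is nearly diagonal. One diagonally dominant system then gives an approximate solution, and clipping makes it positive.

## 4 Problem Formulation

**Definition 4.1.** For $y\in\mathbb R^n$, let $W(y):=\operatorname{diag}(e^{y/2})$. Let $P(y)$ be the orthogonal projection onto the column space of $W(y)A$, let $Q(y):=I-P(y)$, and let $\tau(y)\in[0,1]^n$ be the diagonal of $P(y)$. Define
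$$\phi(y):=\log\det(A^\top W(y)^2A),\qquad H(y):=\operatorname{diag}(\tau(y))-P(y)\circ P(y),$$
$$\mathcal D(y,y^*):=\phi(y)-\phi(y^*)-\langle\tau(y^*),y-y^*\rangle .$$

Changing the sign of a row leaves all scores unchanged. Hence
$$\sigma(x)=\tau(-2\log|s(x)|).\tag{1}$$

**Definition 4.2.** A vector $\bar s\in\mathbb R^n$ with nonzero entries is a *$\kappa$-reference* for $x^*$ if $\kappa^{-1}\le s_i(x^*)/\bar s_i\le\kappa$ for all $i$.

One may take $\bar s=s(x_0)$ for any $x_0$ in the cell of $x^*$. One may also take the sign vector of $s(x^*)$, in which case no starting point is needed.

**Definition 4.3.** The matrix $A$ is *connected* if the graph on its rows with edges $\{i,j\}$ for $P(0)_{ij}\ne0$ is connected.

Equivalently, the rows cannot be split into two nonempty groups whose spans meet only in $0$. Only Theorem 1.5 uses this condition.

## 5 Gradient and Hessian

We begin with standard identities.

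**Lemma 5.1.** *Fix $y$ and omit it from the notation. For $u,v\in\mathbb R^n$ and $V=\operatorname{diag}(v)$, the following hold.*

- **Part 1.** *The derivative of $P$ in direction $v$ is $\frac12(QVP+PVQ)$. Moreover $\nabla\phi=\tau$ and $\nabla^2\phi=H$.*
- **Part 2.** $u^\top Hv=\sum_{i<j}P_{ij}^2(u_i-u_j)(v_i-v_j)$. *Also $0\preceq H\preceq I$ and $\sum_{i,j}|H_{ij}|\le2n$.*
- **Part 3.** $\|v\|_H^2=\frac12\|VP-PV\|_F^2=\|QVP\|_F^2$.
- **Part 4.** *If $|w_i-w_j|\le|u_i-u_j|+|v_i-v_j|$ for all $i,j$, then $\|w\|_H\le\|u\|_H+\|v\|_H$.*

In particular, $\phi$ is convex and $\mathcal D\ge0$.

## 6 Properties of Hessian

### 6.1 Hessian Matrix is Stable

**Lemma 6.1** (cf. [JLT25]). *For all $y,v,h\in\mathbb R^n$,*
$$|\nabla^3\phi(y)[v,h,h]|\le2\|v\|_\infty\|h\|_{H(y)}^2,$$
$$e^{-2\|v\|_\infty}H(y)\preceq H(y+v)\preceq e^{2\|v\|_\infty}H(y).$$

### 6.2 Leverage Scores are Monotone

The next bound does not weaken when the two weight vectors are far apart. It is used for Theorems 1.4 and 1.5.

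**Lemma 6.2.** *Let $y,y'\in\mathbb R^n$ and $a\in\mathbb R$. Put $v_i:=\min\{1,\max\{0,y_i'-y_i-a\}\}$. Then*
$$\langle v,\tau(y')-\tau(y)\rangle\ge e^{-2}\|v\|_{H(y)}^2 .$$

## 7 The Analysis of the Second-Order Method

Fix $\rho\ge\log(24n)$. Put $\alpha:=\log(24n)/\rho\in[1/\rho,1]$ and $K:=24n^2$. For $\lambda>0$ define
$$\psi(y):=\sum_{i=1}^n\cosh(\alpha y_i),\qquad F_\lambda(y):=\phi(y)-\langle c,y\rangle+\lambda\psi(y),$$
$$\Phi_\lambda(y):=5F_\lambda(y)+\|\nabla F_\lambda(y)\|_1 .$$
The penalty keeps the iterates bounded, and the algorithm lowers $\lambda$ until its effect is below the target accuracy.

**Lemma 7.1** (One step). *For any $y$, let $g:=\nabla F_\lambda(y)$ and*
$$h:=\big(\nabla^2F_\lambda(y)+4\operatorname{diag}|g|\big)^{-1}g .\tag{2}$$
*Then $\|h\|_\infty\le1/4$ and $\Phi_\lambda(y-h)\le\Phi_\lambda(y)-\frac12\|g\|_1$.*

**Algorithm 1.** $\mathrm{Scale}(A,c,\rho,\zeta)$, for $\zeta\in(0,1)$.

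1. Set $y\leftarrow0$ and $\lambda_{\min}:=\zeta/(6K)$. Let $\lambda$ be the number in $[\rho,2\rho)$ of the form $2^j\lambda_{\min}$ with $j$ an integer.
2. While $\|\nabla F_\lambda(y)\|_1>\lambda K/(3\rho)$, compute $\tilde h$ with $\|\tilde h-h\|_\infty\le\lambda/(3000\rho^2)$, where $h$ is given by (2), and set $y\leftarrow y-\tilde h$.
3. If $\lambda=\lambda_{\min}$, return $y$. Otherwise halve $\lambda$ and go to line 2.

**Lemma 7.2** (Global convergence). *Let $c\in[0,1]^n$. Suppose some $y^*$ satisfies $\|y^*\|_\infty\le\rho$ and $\|c-\tau(y^*)\|_\infty\le\zeta/(288n^2\rho)$. Then Algorithm 1 takes $O(\rho\log(n\rho/\zeta))$ steps, and $\|\nabla F_\lambda(y)\|_1\le30\lambda K$ throughout. Its output satisfies*
$$\|y\|_\infty\le2\rho,\qquad\mathcal D(y,y^*)\le\zeta,\qquad\|\tau(y)-c\|_1\le\zeta .\tag{3}$$

## 8 The Analysis of the Rounding Step

Dividing row $i$ of $(A,b)$ by $\bar s_i$ does not change $A(x)$. So we may assume that $\mathbf 1$ is a $\kappa$-reference for $x^*$. For $\epsilon\in(0,1)$, put
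$$\Gamma:=24n\kappa^2,\qquad\rho:=\log\Gamma,\qquad\nu:=\epsilon\Gamma^{-10},\qquad\zeta:=\nu^2\Gamma^{-9}.$$
The vector $y^*:=-2\log s(x^*)$ satisfies $\|y^*\|_\infty\le\rho$ and $\tau(y^*)=\sigma(x^*)$.

**Algorithm 2.** $\mathrm{Invert}(A,b,c,\kappa,\epsilon)$.

1. Set $y\leftarrow\mathrm{Scale}(A,c,\rho,\zeta)$. Below, $W,P,Q,H$ are evaluated at $y$.
2. Put $p:=-QWb$, $q:=Q\mathbf 1$ and $N:=H+\operatorname{diag}(q\circ q)+\nu^2I$.
3. Compute $\tilde u$ with $\|\tilde u-\hat u\|_N\le\nu\|\hat u\|_N$, where $\hat u:=N^{-1}(q\circ p)$.
4. Let $\bar u$ be $\tilde u$ with each entry clipped to $[\Gamma^{-3/2},\Gamma^{3/2}]$.
5. Return $x:=(A^\top W^2A)^{-1}A^\top W(\bar u+Wb)$.

**Lemma 8.1** (Rounding). *Suppose $y$ satisfies (3). Let $J$ be the Jacobian of $\sigma$ at $x^*$. Then the output of Algorithm 2 satisfies*
$$s(x)>0,\qquad\|\sigma(x)-c\|_2\le\epsilon,\qquad\|J(x-x^*)\|_2\le\epsilon .$$

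## 9 Conclusion

Once the cell is known, leverage scores can be inverted in nearly the time it takes to compute them. Finding the cell is NP-hard in the worst case. It takes polynomial time for connected matrices with random offsets, exact scores and $n\ge d+2$.

We have not optimized the polylogarithmic factors or the noise tolerance. It remains open whether sparse inputs admit a high-accuracy algorithm that runs in time nearly linear in the number of nonzero entries, plus $\operatorname{poly}(d)$.

---

# Appendix

**Roadmap.** Section A lists the results we quote. Section B proves the lemmas of Sections 5 and 6. Sections C and D analyze the two algorithms, and Section E implements their linear algebra. Section F states and proves the main theorems.

## A Preliminary

**Fact A.1** (Johnson–Lindenstrauss, see [DG03]). *Let $G$ have $k$ rows and independent $\mathcal N(0,1/k)$ entries. For a fixed vector $v$ and $\theta\in(0,1)$, we have $e^{-\theta}\|v\|_2^2\le\|Gv\|_2^2\le e^\theta\|v\|_2^2$, except with probability $2e^{-\Omega(\theta^2k)}$.*

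**Fact A.2** ([ST14]). *Let $N\succ0$ be an $n\times n$ symmetric diagonally dominant matrix with $m$ nonzero entries. Given $r$, one can compute $v$ with $\|v-N^{-1}r\|_N\le\xi\|N^{-1}r\|_N$ in time $m\operatorname{polylog}(n/(\xi\delta))$, with probability $1-\delta$.*

**Fact A.3** (Matrix Bernstein inequality [Tro12], special case). *Let $S_t$ be independent random $n\times n$ matrices with $0\preceq S_t\preceq\beta I$ and $\sum_t\mathbb E S_t\preceq I$. Then $\|\sum_t(S_t-\mathbb ES_t)\|\le1/2$, except with probability $2ne^{-1/(10\beta)}$.*

**Fact A.4** ([DR24, Theorem 2.4]). *Let $A$ and $c>0$ be rational, with $c=\tau(y^*)$ for some $y^*$. A rational $w>0$ with $\|\tau(\log w)-c\|_2\le\zeta$ can be found deterministically, in time polynomial in the input length and $\log(1/\zeta)$.*

**Fact A.5** ([KB79, LLL82]). *Given a nonzero rational subspace of $\mathbb R^n$, one can find in polynomial time a nonzero integer vector in it that is at most $2^{(n-1)/2}$ times as long as the shortest one.*

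**Fact A.6** ([Lov73]). *Given a family of three-element subsets of a finite set, it is NP-hard to decide whether the set has a two-coloring with no monochromatic triple.*

## B Gradient and Hessian

### B.1 Proof of Lemma 5.1

**Proof of Part 1.** Let $Y=WA$, so that $P=Y(Y^\top Y)^{-1}Y^\top$. The derivative of $Y$ in direction $v$ is $VY/2$. The product rule gives
$$\dot P=\tfrac12VP+\tfrac12PV-PVP=\tfrac12(QVP+PVQ).$$
The diagonal of this matrix is $Hv$. Also $\dot\phi=\operatorname{tr}((Y^\top Y)^{-1}Y^\top VY)=\langle\tau,v\rangle$.

**Proof of Part 2.** Since $P^2=P$, we have $\sum_jP_{ij}^2=\tau_i$. So $H$ is the Laplacian with weights $P_{ij}^2$, which gives the formula and the bound on the entries. Since $P\circ P\succeq0$, we also have $H\preceq\operatorname{diag}(\tau)\preceq I$.

**Proof of Part 3.** The $(i,j)$ entry of $VP-PV$ is $P_{ij}(v_i-v_j)$. Moreover $VP-PV=QVP-PVQ$, and these two terms are orthogonal and have equal Frobenius norm.

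**Proof of Part 4.** Apply the triangle inequality to the sum of squares in Part 2. ∎

### B.2 Proof of Lemma 6.1

Let $V=\operatorname{diag}(v)$, $Z=\operatorname{diag}(h)$ and $B=QZP$. Then $\|h\|_H^2=\|B\|_F^2=\operatorname{tr}(PZQZ)$. Differentiating in direction $v$ gives
$$\nabla^3\phi[v,h,h]=\operatorname{tr}(\dot PZ(Q-P)Z)=\operatorname{tr}(PVQZQZ)-\operatorname{tr}(PVQZPZ).$$

Diagonal matrices commute, so $PV(P+Q)ZQ=PZ(P+Q)VQ$. Rearranging,
$$PVQZQ=PZQVQ+PZPVQ-PVPZQ .$$
Substitute this into the first trace. The middle term cancels the second trace by cyclicity, leaving
$$\nabla^3\phi[v,h,h]=\operatorname{tr}(B^\top VB)-\operatorname{tr}(VB^\top B)=\sum_{i,j}B_{ij}^2(v_i-v_j).$$
This proves the first bound. The second follows from Grönwall's inequality applied to $\theta\mapsto\|h\|_{H(y+\theta v)}^2$. ∎

### B.3 Proof of Lemma 6.2

Let $w=y'-y$. Both $v$ and $w-v$ arise by applying a nondecreasing function to the entries of $w$. By Part 2 of Lemma 5.1, $v^\top H(z)(w-v)\ge0$ for every $z$. Integrating along the segment from $y+v$ to $y'$ gives $\langle v,\tau(y')-\tau(y+v)\rangle\ge0$.

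Since $\|v\|_\infty\le1$, Lemma 6.1 gives
$$\langle v,\tau(y+v)-\tau(y)\rangle=\int_0^1\|v\|_{H(y+\theta v)}^2\,d\theta\ge e^{-2}\|v\|_{H(y)}^2 .$$
Add the two inequalities. ∎

## C Newton Method

### C.1 Proof of Lemma 7.1

**The step is short.** Write $M=\nabla^2F_\lambda(y)$. The matrix inverted in (2) is $H+E$, where $E$ is diagonal and $E_{ii}>4|g_i|$. Let $i$ maximize $|h_i|$. Since $H$ is a Laplacian, $h_i(Hh)_i\ge0$. Hence $E_{ii}h_i^2\le g_ih_i$, which gives $|h_i|\le1/4$.

**The objective falls.** We have $|\nabla^3\psi[v,h,h]|\le\|v\|_\infty h^\top\nabla^2\psi\,h$, because $\alpha\le1$ and $|\sinh|\le\cosh$. So both bounds of Lemma 6.1 hold for $F_\lambda$ and its Hessian.

Put $m_1:=h^\top Mh$ and $m_2:=4\sum_i|g_i|h_i^2$. By (2), $g^\top h=m_1+m_2$. Also
$$\int_0^1(1-\theta)\,h^\top\nabla^2F_\lambda(y-\theta h)\,h\,d\theta\le m_1\int_0^1(1-\theta)e^{\theta/2}d\theta\le0.6\,m_1 .\tag{4}$$
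Taylor's formula now gives
$$F_\lambda(y-h)\le F_\lambda(y)-0.4(m_1+m_2).\tag{5}$$

**The gradient is controlled.** Taylor's formula for the gradient gives $\nabla F_\lambda(y-h)=g-Mh+r$, where
$$\langle r,v\rangle=\int_0^1(1-\theta)\nabla^3F_\lambda(y-\theta h)[v,h,h]\,d\theta\le1.2\,m_1\|v\|_\infty .$$
The inequality uses the third derivative bound and (4). Thus $\|r\|_1\le1.2\,m_1$.

By (2), $g-Mh=4|g|\circ h$. Since $4|h_i|\le\frac12+8h_i^2$, we obtain
$$\|\nabla F_\lambda(y-h)\|_1\le\tfrac12\|g\|_1+2m_2+1.2\,m_1 .$$
Adding five times (5) proves the lemma. ∎

### C.2 Proof of Lemma 7.2

Subtracting a constant independent of $\lambda$ from $F_\lambda$ affects neither the algorithm nor Lemma 7.1. We may therefore write
$$F_\lambda(y)=\mathcal D(y,y^*)+\langle\tau(y^*)-c,y\rangle+\lambda\psi(y).$$
We have $\|y\|_1\le\psi(y)/\alpha\le\rho\,\psi(y)$ and $\|\tau(y^*)-c\|_\infty\le\lambda_{\min}/(2\rho)$. Hence, for $\lambda\ge\lambda_{\min}$,
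$$\mathcal D(y,y^*)+\tfrac12\lambda\psi(y)\le F_\lambda(y)\le\mathcal D(y,y^*)+\tfrac32\lambda\psi(y).\tag{6}$$
In particular $\Phi_\lambda\ge\|\nabla F_\lambda\|_1\ge0$. We also use $\psi(y^*)\le K$ and $\|\nabla\psi\|_1\le\psi$.

We show that the algorithm maintains
$$\Phi_\lambda(y)\le30\lambda K .\tag{7}$$
By (6), this invariant implies $\psi(y)\le12K$. Then $e^{\alpha|y_i|}\le24K=(24n)^2$ for each $i$, so $\|y\|_\infty\le2\rho$.

**At the start.** Convexity gives $\mathcal D(0,y^*)\le\langle\tau(y^*)-\tau(0),y^*\rangle\le n\rho$. Since $\lambda\ge\rho$, we have $F_\lambda(0)\le2\lambda n$. Also $\|\nabla F_\lambda(0)\|_1\le n$, so (7) holds.

**During line 2.** Assume (7). On the $\ell_\infty$ ball of radius $1/2$ around $y$, we have $\psi\le12e^{1/2}K\le20K$. Since $\lambda\le2\rho$, on this ball
$$\|\nabla F_\lambda\|_1\le n+20\lambda K\le41\rho K,\qquad\sum_{i,j}|(\nabla^2F_\lambda)_{ij}|\le2n+20\lambda K\le41\rho K .$$
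So $\Phi_\lambda$ is $246\rho K$-Lipschitz there with respect to $\ell_\infty$. The ball contains both $y-h$ and $y-\tilde h$. Lemma 7.1 and the loop condition give
$$\Phi_\lambda(y-\tilde h)\le\Phi_\lambda(y)-\frac{\lambda K}{6\rho}+\frac{246\lambda K}{3000\rho}\le\Phi_\lambda(y)-\frac{\lambda K}{12\rho}.$$
Thus (7) is preserved, and the loop takes at most $360\rho$ steps for each value of $\lambda$.

**When the loop ends.** Convexity, (6) and $\|y-y^*\|_\infty\le3\rho$ give
$$F_\lambda(y)\le F_\lambda(y^*)+3\rho\|\nabla F_\lambda(y)\|_1\le2.5\lambda K .\tag{8}$$
Hence $\Phi_\lambda(y)\le13\lambda K$. Halving $\lambda$ lowers $F_\lambda(y)$ by $\lambda\psi(y)/2$ and raises the gradient norm by at most that amount. So $\Phi_{\lambda/2}(y)\le26(\lambda/2)K$, and (7) holds for the next value of $\lambda$.

**The output.** There are $O(\log(n\rho/\zeta))$ values of $\lambda$. At the last one, (6) and (8) give $\mathcal D(y,y^*)\le2.5\lambda_{\min}K\le\zeta$ and $\psi(y)\le5K$. Therefore
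$$\|\tau(y)-c\|_1\le\|\nabla F_{\lambda_{\min}}(y)\|_1+\lambda_{\min}\psi(y)\le6\lambda_{\min}K=\zeta .\qquad∎$$

## D Rounding

We prove Lemma 8.1. For any $u\in\mathbb R^n$ and $U=\operatorname{diag}(u)$,
$$Qu-q\circ u=(QU-UQ)\mathbf 1=(UP-PU)\mathbf 1 .$$
Part 3 of Lemma 5.1 therefore gives
$$\|Qu-q\circ u\|_2\le\sqrt{2n}\,\|u\|_H .\tag{9}$$

**Step 1: the true correction.** Let $v:=y-y^*$ and $u^*:=Ws(x^*)=e^{v/2}$. Since $\|v\|_\infty\le3\rho$, the entries of $u^*$ lie in $[\Gamma^{-3/2},\Gamma^{3/2}]$. Since $QWA=0$, we have $Qu^*=p$. By (3) and Lemma 6.1,
$$\zeta\ge\mathcal D(y,y^*)=\int_0^1(1-\theta)\|v\|^2_{H(y^*+\theta v)}\,d\theta\ge\tfrac12\Gamma^{-6}\|v\|_H^2 .$$
Also $|u_i^*-u_j^*|\le\frac12\Gamma^{3/2}|v_i-v_j|$. Part 4 of Lemma 5.1 and (9) now give
$$\|u^*\|_H\le\nu,\qquad\|q\circ u^*-p\|_2\le\sqrt{2n}\,\nu .\tag{10}$$

**Step 2: the linear system.** Define
$$\mathcal E(u):=\|u\|_H^2+\|q\circ u-p\|_2^2+\nu^2\|u\|_2^2=\mathcal E(\hat u)+\|u-\hat u\|_N^2 .$$
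By (10), $\mathcal E(\hat u)\le\mathcal E(u^*)\le(1+2n+n\Gamma^3)\nu^2$. Moreover
$$\|\hat u\|_N^2\le\mathcal E(0)=\|p\|_2^2\le\|u^*\|_2^2\le n\Gamma^3 .$$
Hence $\mathcal E(\tilde u)\le(1+2n+2n\Gamma^3)\nu^2\le\Gamma^4\nu^2$.

**Step 3: clipping.** Clipping does not increase differences between entries, so $\|\bar u\|_H\le\Gamma^2\nu$. It also gives $|\bar u_i-u_i^*|\le|\tilde u_i-u_i^*|$, because $u_i^*$ lies in the clipping interval. Therefore
$$\|q\circ\bar u-p\|_2\le\|q\circ\tilde u-p\|_2+2\|q\circ u^*-p\|_2\le3\Gamma^2\nu .$$
By (9), $\|Q\bar u-p\|_2\le(3+\sqrt{2n})\Gamma^2\nu\le\Gamma^3\nu$.

**Step 4: the output.** Put $u:=Ws(x)$. By line 5 of Algorithm 2,
$$u=P(\bar u+Wb)-Wb=\bar u-(Q\bar u-p).$$
So $\|u-\bar u\|_2\le\Gamma^3\nu\le\Gamma^{-7}$. The entries of $u$ therefore lie in $[\Gamma^{-2},\Gamma^2]$, which proves $s(x)>0$. Since $H\preceq I$, we also get $\|u\|_H\le2\Gamma^3\nu$.

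**Step 5: the loss.** Put $w:=-2\log u$. By (1), $\sigma(x)=\tau(y+w)$. We have $\|w\|_\infty\le4\rho$ and $\|w\|_H\le2\Gamma^2\|u\|_H\le4\Gamma^5\nu$. Thus
$$\|\sigma(x)-\tau(y)\|_2\le\int_0^1\|H(y+\theta w)w\|_2\,d\theta\le\int_0^1\|w\|_{H(y+\theta w)}\,d\theta\le4\Gamma^9\nu .$$
The second inequality uses $0\preceq H(\cdot)\preceq I$, and the third uses Lemma 6.1. Together with (3), this gives $\|\sigma(x)-c\|_2\le4\epsilon/\Gamma+\zeta\le\epsilon$.

**Step 6: the parameter.** By (1), $J=-2H(y^*)A(x^*)$. Also $A(x^*)(x-x^*)=u/u^*-\mathbf 1$ and $H(y^*)\mathbf 1=0$. The ranges of $u$ and $u^*$ give
$$|u_i/u_i^*-u_j/u_j^*|\le\Gamma^{3/2}|u_i-u_j|+\Gamma^5|u_i^*-u_j^*| .$$
Hence $\|u/u^*\|_H\le2\Gamma^5\nu$. By Lemma 6.1,
$$\|J(x-x^*)\|_2\le2\|u/u^*\|_{H(y^*)}\le2\Gamma^3\|u/u^*\|_H\le4\Gamma^8\nu\le\epsilon .\qquad∎$$

## E Computation

Fix $y$. Put $Y:=WA$ and $X:=Y(Y^\top Y)^{-1}$, so that $P=XY^\top$.

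### E.1 Computation of Gradient and Hessian-Vector Products

**Lemma E.1.** *The matrices $X,Y$, the vector $\tau$, and any product $Hv$ can be computed in time $\mathcal T_{\rm mat}(n,d,d)\operatorname{polylog}(n)$.*

*Proof.* The vector $\tau$ is the diagonal of $XY^\top$. The vector $(P\circ P)v$ is the diagonal of $X(Y^\top\operatorname{diag}(v)Y)X^\top$. These require one $d\times d$ inversion, $O(n)$ inner products of length $d$, and a constant number of matrix products with dimensions $n,d,d$ in some order. ∎

### E.2 Sampling Entries of a Low Rank Matrix

**Lemma E.2.** *Let $C=UV^\top$, with $U,V\in\mathbb R^{n\times r}$ given. There is a preprocessing step of cost $nr\operatorname{polylog}(n/\delta)$ that succeeds with probability $1-\delta$. On success, it either correctly reports $C=0$ or defines a distribution with*
$$\pi_{ij}\ge C_{ij}^2/(2\|C\|_F^2).$$
*Drawing from $\pi$, or evaluating one $\pi_{ij}$ exactly, costs $r\operatorname{polylog}(n/\delta)$.*

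*Proof.* Arrange the columns in a binary tree of depth $\ell=\lceil\log_2n\rceil$, and identify each node with its set $S$ of columns. Put $\theta:=1/(4\ell+4)$. Draw $G\in\mathbb R^{k\times n}$ as in Fact A.1, with $k=O(\theta^{-2}\log(n/\delta))$.

Compute the $k\times r$ matrices $T_S:=\sum_{j\in S}G_{*,j}V_{j,*}$ from the leaves upward, in time $O(nkr)$. By Fact A.1 and a union bound, for all $i$ and $S$ the number $\|T_SU_{i,*}^\top\|_2^2$ is within a factor $e^{\pm\theta}$ of $\sum_{j\in S}C_{ij}^2$. In particular, all estimates at the root vanish exactly when $C=0$.

Choose a row $i$ in proportion to its estimate at the root, using precomputed prefix sums. Then descend to a leaf, choosing each child in proportion to its estimate for row $i$.

With exact values, the product of the choice probabilities would telescope to $C_{ij}^2/\|C\|_F^2$. There are at most $\ell+1$ choices, and each loses a factor of at most $e^{2\theta}$. The total loss is at most $e^{1/2}<2$. A draw, or an evaluation of $\pi_{ij}$, uses $O(\ell)$ estimates, each of cost $O(kr)$. ∎

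### E.3 Computation of a Sparse Hessian

**Lemma E.3.** *Given $X,Y$ and $\gamma\in(0,1]$, one can compute a Laplacian $\tilde H$ such that, with probability $1-\delta$,*
$$-\tfrac12(H+\gamma I)\preceq\tilde H-H\preceq\tfrac12(H+\gamma I).\tag{11}$$
*It has $n\operatorname{polylog}(n/(\gamma\delta))$ edges, and the time is $nd\operatorname{polylog}(n/(\gamma\delta))$.*

*Proof.* Since $H\preceq I$, the matrix $\tilde H=0$ satisfies (11) for every parameter at least $1$. It suffices to turn a sparse solution $H'$ for $2\gamma$ into one for $\gamma$, when $\gamma<1$. We then repeat this $O(\log(2/\gamma))$ times and rescale $\delta$.

Put $M:=H+\gamma I$ and $N:=H'+2\gamma I$. Then $\frac12M\preceq N\preceq3M$. Let $\chi_{ij}:=e_i-e_j$ and $R_{ij}:=\chi_{ij}^\top M^{-1}\chi_{ij}$. For $i\ne j$ we have $R_{ij}\ge1$, because $M\preceq2I$.

**Estimating resistances.** Write $N=B^\top B$, where $B$ stacks the weighted incidence matrix of $H'$ on $\sqrt{2\gamma}\,I$. Then
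$$\|BN^{-1}\chi_{ij}\|_2^2=\chi_{ij}^\top N^{-1}\chi_{ij}\in[R_{ij}/3,\,2R_{ij}].$$
Draw $G$ as in Fact A.1, with $\theta=0.1$ and $k=O(\log(n/\delta))$ rows.

Using Fact A.2 once per row, compute $Z$ with $\|Z-GBN^{-1}\|_F\le0.01$. Relative accuracy $\xi$ gives error at most $\xi\|G\|_F/\sqrt{2\gamma}$, so with probability $1-\delta$ it suffices to take $\xi=1/\operatorname{poly}(n/(\gamma\delta))$. Since $R_{ij}\ge1$, we obtain
$$R_{ij}/4\le\|Z\chi_{ij}\|_2^2\le4R_{ij}\qquad\text{for all }i\ne j.$$

**Sampling edges.** For each row $z$ of $Z$, put
$$C_z:=\operatorname{diag}(z)P-P\operatorname{diag}(z)=[\operatorname{diag}(z)X,\ -X]\,[Y,\ \operatorname{diag}(z)Y]^\top .$$
Its entries are $P_{ij}(z_i-z_j)$, and
$$\sum_z\|C_z\|_F^2=2\sum_{i<j}P_{ij}^2\|Z\chi_{ij}\|_2^2\le8\operatorname{tr}(HM^{-1})\le8n .$$

Apply Lemma E.2 to each $C_z$, with $r=2d$, and condition on success. One draw picks a row $z$ uniformly and then samples an entry of $C_z$. The draw is void if $C_z=0$. The probability $p_{ij}$ of obtaining the unordered pair $\{i,j\}$ can be evaluated exactly, and
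$$p_{ij}\ge\frac1k\sum_z\frac{P_{ij}^2(z_i-z_j)^2}{8n}\ge\frac{P_{ij}^2R_{ij}}{32nk}.$$

Make $m=O(nk\log(n/\delta))$ independent draws. A draw of $\{i,j\}$ adds $P_{ij}^2\chi_{ij}\chi_{ij}^\top/(mp_{ij})$ to $\tilde H$. Then $\mathbb E\tilde H=H$. After conjugation by $M^{-1/2}$, each summand has norm at most $32nk/m$. Fact A.3 gives (11). Each draw costs $d$ times a polylogarithmic factor, which gives the time bound. ∎

### E.4 Computation of the Linear Systems

**Lemma E.4.** *Let $E\succeq\gamma I$ be diagonal, with $\gamma\in(0,1]$, and put $M:=H+E$. Given $g$ and $\xi\in(0,1)$, one can compute $\tilde h$ with $\|\tilde h-M^{-1}g\|_M\le\xi\|M^{-1}g\|_M$, with probability $1-\delta$, in time $\mathcal T_{\rm mat}(n,d,d)\operatorname{polylog}(n/(\gamma\xi\delta))$.*

*Proof.* Take $\tilde H$ from Lemma E.3 and put $N:=\tilde H+E$. Then $\frac12M\preceq N\preceq\frac32M$. Start from $\tilde h=0$. Repeatedly add $\frac34v$ to $\tilde h$, where $v$ approximates $N^{-1}(g-M\tilde h)$ with relative error $0.1$ as in Fact A.2.

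Let $f:=M^{-1}g-\tilde h$ be the current error. The map $N^{-1}M$ is self-adjoint for the $M$-inner product and has spectrum in $[2/3,2]$. Hence $\|(I-\frac34N^{-1}M)f\|_M\le\frac12\|f\|_M$. The inexact solve contributes
$$\|v-N^{-1}Mf\|_M\le0.1\sqrt2\,\|N^{-1}Mf\|_N\le0.2\|f\|_M .$$
So each round multiplies $\|f\|_M$ by at most $0.65$, and $O(\log(2/\xi))$ rounds suffice. Each round uses Lemma E.1 once and Fact A.2 once. ∎

## F Main Theorems

### F.1 Frame Scaling

**Theorem F.1** (Formal version of Theorem 1.3). *Let $A$ have rank $d$, and let $c\in[0,1]^n$, $\rho\ge\log(24n)$ and $\zeta,\delta\in(0,1)$ be given. Suppose some $y^*$ satisfies $\|y^*\|_\infty\le\rho$ and $\|c-\tau(y^*)\|_\infty\le\zeta/(288n^2\rho)$. With probability $1-\delta$, Algorithm 1 returns $y$ satisfying (3), using $O(\rho\log(n\rho/\zeta))$ Newton steps and total time*
$$\rho\cdot\mathcal T_{\rm mat}(n,d,d)\cdot\operatorname{polylog}(n\rho/(\zeta\delta)).$$

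*Proof.* **Number of iterations.** This bound and correctness are given by Lemma 7.2.

**Cost of an iteration.** Lemma E.1 computes $g$. The system (2) has the form in Lemma E.4, with $\gamma=\lambda/\rho^2\le1$. By Lemmas 7.1 and 7.2,
$$\|h\|_{H+E}^2=g^\top h\le\|g\|_1/4\le8\lambda K .$$
Relative accuracy $\xi$ therefore gives $\|\tilde h-h\|_2\le\xi\rho\sqrt{8K}$. So $\xi=1/\operatorname{poly}(n\rho/\zeta)$ meets the requirement of line 2. Use fresh randomness at each step and take a union bound. ∎

To obtain a Forster transform in the sense of [JLT25], suppose $c>0$ and $\epsilon\in(0,1)$, and take $\zeta=\frac\epsilon2\min_ic_i$. Choose $R$ with $R^\top R=(A^\top W^2A)^{-1}$, and let $a_i^\top$ be the rows of $A$. Then
$$\sum_ic_i\frac{(Ra_i)(Ra_i)^\top}{\|Ra_i\|_2^2}=\sum_i\frac{c_i}{\tau_i(y)}\,e^{y_i}(Ra_i)(Ra_i)^\top$$
lies between $e^{-\epsilon}I$ and $e^\epsilon I$.

### F.2 Global Inversion

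**Theorem F.2** (Formal version of Theorem 1.2). *Let $A,b$ be as in Definition 1.1 and let $\epsilon,\delta\in(0,1)$. Suppose we are given $\kappa\ge1$, a $\kappa$-reference for an unknown $x^*$, and $c\in[0,1]^n$ with*
$$\|c-\sigma(x^*)\|_\infty\le\epsilon^2(24n\kappa^2)^{-32}.$$
*Let $J$ be the Jacobian of $\sigma$ at $x^*$. With probability $1-\delta$, Algorithm 2 returns $x$ in the cell of $x^*$ such that*
$$\|\sigma(x)-c\|_2\le\epsilon\qquad\text{and}\qquad\|J(x-x^*)\|_2\le\epsilon .$$
*It uses $O(\log(n\kappa)\log(n\kappa/\epsilon))$ Newton steps and total time*
$$\mathcal T_{\rm mat}(n,d,d)\cdot\operatorname{polylog}(n\kappa/(\epsilon\delta)).$$

*Proof.* **Correctness.** Normalize the rows as in Section 8. The error in $c$ is at most $\zeta\Gamma^{-3}\le\zeta/(288n^2\rho)$. So Theorem F.1 gives (3) and the number of steps, and Lemma 8.1 gives the guarantees on $x$.

**Running time.** Line 1 is covered by Theorem F.1. Line 3 is Lemma E.4 with $\gamma=\nu^2$ and $\xi=\nu$. The remaining lines cost $O(nd)$ once $X$ and $Y$ are known. ∎

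The Hessian of $\frac12\|\sigma(\cdot)-\sigma(x^*)\|_2^2$ at $x^*$ is $J^\top J$. If $J^\top J\succeq lI$, the theorem therefore gives $\|x-x^*\|_2\le\epsilon/\sqrt l$.

If $J^\top J$ is singular, the scores do not determine $x^*$. Indeed, suppose $Jv=0$ with $v\ne0$. Then $A(x^*)v\in\ker H(y^*)$. For small $\theta$, Part 4 of Lemma 5.1 puts $w=-2\log(\mathbf 1+\theta A(x^*)v)$ in the same kernel. By Lemma 6.1, this kernel does not depend on the point. Hence $\sigma(x^*+\theta v)=\tau(y^*+w)=\sigma(x^*)$.

### F.3 Hardness

**Theorem F.3** (Formal version of Theorem 1.4).

- **Part 1.** *Fix $\beta>0$. Given rational $(A,b,c)$, it is NP-hard to distinguish the following cases: (i) $c=\sigma(x^*)$ for some $x^*$ whose slacks are all $\pm1$; (ii) $\|\sigma(x)-c\|_2\ge n^{1/2-\beta}$ for all $x$ with nonzero slacks.*
- **Part 2.** *Given rational $(A,b)$, a point of the cell $\{Ax>b\}$, a target $c\in\{0,1\}^n$ and an integer $\Theta$, it is NP-hard to distinguish the following cases: (i) $\|\sigma(x)-c\|_2^2\le\Theta+0.03$ for some $x$ with all slacks in $[1/n,2]$; (ii) $\|\sigma(x)-c\|_2^2\ge\Theta+0.1$ throughout the cell.*

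*Proof.* Take an instance of Fact A.6 with $k$ elements and $m\ge1$ triples.

**Proof of Part 1.** Let $A_0$ have a row $e_i^\top$ for each element and a row $(e_i+e_j+e_l)^\top$ for each triple. It has $n_0=k+m$ rows. Put $b=0$, and let the target $c_0=\tau(0)$ be the score vector of $A_0$. A proper coloring $x\in\{\pm1\}^k$ has all slacks $\pm1$, so its loss is zero.

Suppose there is no proper coloring. Take any $x$ with nonzero slacks and put $y=-2\log|A_0x|$. Some triple $\{i,j,l\}$, with row index $t$, has $x_i,x_j,x_l$ of one sign. Let $|x_i|$ be the smallest of the three magnitudes. Then $y_i-y_t\ge2\log3>1$.

Apply Lemma 6.2 from $0$ to $y$, with $a=y_t$. The resulting $v\in[0,1]^{n_0}$ has $v_i=1$ and $v_t=0$.

The vector $z=e_i+e_j+e_l-e_t\in\mathbb R^{n_0}$ lies in $\ker A_0^\top$ and has norm $2$. The $i$th column $w$ of $A_0$ has norm at most $\sqrt{n_0}$. With $P$ and $Q$ evaluated at $0$,
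$$1=v_i-v_t=z^\top\operatorname{diag}(v)w=z^\top Q\operatorname{diag}(v)Pw\le2\sqrt{n_0}\,\|v\|_{H(0)},$$
where the inequality uses Part 3 of Lemma 5.1. Since $\|v\|_2\le\sqrt{n_0}$, Lemma 6.2 yields
$$\|\sigma(x)-c_0\|_2\ge\frac{e^{-2}}{4n_0^{3/2}}\ge\frac1{30n_0^{3/2}} .$$

Now form the block diagonal instance with $T=\lceil(30n_0^2)^{1/\beta}\rceil$ copies, so that $n=Tn_0$. Squared losses add over the blocks. The optimal loss is thus zero in the colorable case. Otherwise it is at least $\sqrt n/(30n_0^2)\ge n^{1/2-\beta}$.

**Proof of Part 2.** Use *cube rows* with slacks $x_i$ and $1-x_i$. For each triple, use two *triple rows* with slacks $x_i+x_j+x_l-\frac12$ and $\frac52-x_i-x_j-x_l$. All slacks are positive at $\frac12\mathbf 1$. Let $\mu(x)$ be the total score of the triple rows.

Given a proper coloring, encode it as $x\in\{\eta,1-\eta\}^k$ with $\eta=1/(50m)$. Then $A(x)^\top A(x)\succeq\eta^{-2}I$, and each triple slack is at least $1/2$. Each triple row therefore has score at most $12\eta^2$. Hence $\mu(x)\le24m\eta^2\le0.01$.

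Suppose there is no proper coloring, and let $x$ be in the cell. Rounding $x$ to $\{0,1\}^k$ produces a monochromatic triple. Since both of its slacks are positive, one of its coordinates satisfies $x_i\in[1/6,5/6]$.

Let $w$ be the $i$th column of $A(x)$. The cube rows contribute $x_i^{-2}+(1-x_i)^{-2}\le38$ to $\|w\|_2^2$. The two rows of that triple contribute at least $2$, since their slacks sum to $2$. The projection onto the column space of $A(x)$ dominates $ww^\top/\|w\|_2^2$. Hence $\mu(x)\ge2/40=0.05$.

Finally, repeat every row $T=100k$ times, which divides its score by $T$. Put $c=1$ on the cube rows and $c=0$ on the others. In terms of the scores $\sigma(x)$ before repetition, which sum to $k$, the squared loss is
$$2kT-2k+2\mu(x)+\|\sigma(x)\|_2^2/T .$$
The last term lies in $[0,0.01]$. Take $\Theta=2kT-2k$. ∎

### F.4 Recovery Without Signs

**Theorem F.4** (Formal version of Theorem 1.5). *Fix a connected $A\in\mathbb Q^{n\times d}$ of rank $d\ge1$, and fix $x^*\in\mathbb Q^d$. Let $b_1,\dots,b_n$ be independent rational random variables, each taking any one value with probability at most $\theta:=\delta\,2^{-2n^2}$. Suppose the total bit length of $(A,b,x^*)$ is always at most a known bound $B$.*

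- **Part 1.** *If $n\ge d+2$, a deterministic algorithm given $(A,b,\sigma(x^*))$ returns $x^*$ in time $\operatorname{poly}(B)$, with probability at least $1-\delta$ over $b$.*
- **Part 2.** *If $n=d+1$, then with probability at least $1-\delta$ there are at least $2^d$ points $x$ with $\sigma(x)=\sigma(x^*)$.*

*Proof.* Write $s:=s(x^*)$. Its entries are independent, and each takes any one value with probability at most $\theta$. Conditioning on all but one variable shows that a nonconstant affine function of $s$ vanishes with probability at most $\theta$. Applying this twice shows that a nonzero multilinear quadratic form vanishes with probability at most $2\theta$.

Except with probability $(n+1)\theta$, all $s_i$ are nonzero and $b$ is outside the column space of $A$. Assume both.

Put $k_i:=Q(0)e_i$. No $k_i$ is zero, since $P(0)e_i=e_i$ would make $i$ an isolated vertex.

**Proof of Part 1.**

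*Step 1: magnitudes.* Connectivity implies that $A$ has no zero row, so $\sigma(x^*)>0$. Apply Fact A.4 with accuracy $\zeta$ to get $w$. Put $y:=\log w$ and $y^*:=-2\log|s|$, and let
$$\Delta:=\min\Big\{1,\ \max_i(y_i-y_i^*)-\min_i(y_i-y_i^*)\Big\}.$$

Apply Lemma 6.2 from $y^*$ to $y$, with $a=\min_i(y_i-y^*_i)$. The resulting $v$ has minimum $0$ and maximum $\Delta$. By connectivity, some pair with $P(0)_{ij}\ne0$ has $|v_i-v_j|\ge\Delta/n$.

The nonzero entries of $P(0)$ have magnitude at least $2^{-\operatorname{poly}(B)}$, and $\|y^*\|_\infty\le\operatorname{poly}(B)$. Lemmas 6.1 and 6.2 give
$$\sqrt n\,\Delta\,\zeta\ge e^{-2}\|v\|_{H(y^*)}^2\ge2^{-\operatorname{poly}(B)}\Delta^2 .$$
Hence $\Delta\le2^{\operatorname{poly}(B)}\zeta$.

When $\Delta<1$, the ratio $w_1/w_i$ is within a factor $e^{\pm\Delta}$ of $(s_i/s_1)^2$, a rational number of bit length $\operatorname{poly}(B)$. For a suitable $\zeta=2^{-\operatorname{poly}(B)}$, continued fractions recover this number exactly. Taking square roots gives $r:=|s|/|s_1|$.

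*Step 2: signs.* Let $\mathcal S$ be the column space of $[A,\,b]$, which is also the column space of $[A,\,s]$. The rational subspace $\{z:z\circ r\in\mathcal S\}$ contains $\operatorname{sign}(s)$. By Fact A.5, we can find a nonzero integer vector $z$ in it with $\|z\|_2\le2^{(n-1)/2}\sqrt n\le2^n$.

Put $f:=z\circ\operatorname{sign}(s)$. Then $f\circ s\in\mathcal S$, so $Q(0)(f\circ s)$ is a multiple of $Q(0)s$. Their exterior product vanishes:
$$\sum_{i<j}(f_i-f_j)\,s_is_j\;k_i\wedge k_j=0 .\tag{12}$$

The vectors $k_i$ are nonzero and span a space of dimension $n-d\ge2$. The pairs with $k_i\wedge k_j\ne0$ therefore form a complete multipartite graph with at least two parts, which is connected. So for every fixed nonconstant $f$, some coordinate of the left side of (12) is a nonzero multilinear quadratic form in $s$. It vanishes with probability at most $2\theta$.

There are at most $2^{n(n+2)}$ integer vectors with $\|f\|_\infty\le2^n$. Since $n\ge3$, the total probability of all excluded events is at most
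$$\big(2\cdot2^{n(n+2)}+n+1\big)\theta\le2^{2n^2}\theta=\delta .$$
Outside these events, $f$ is constant.

*Step 3: the parameter.* Now $z\circ r=\mu s=A(\mu x^*)-\mu b$ for some $\mu\ne0$. The matrix $[A,\,b]$ has full column rank, so this linear system determines $\mu x^*$ and $\mu$. Their quotient is $x^*$.

**Proof of Part 2.** Let $h$ span $\ker A^\top$. Then $\langle h,b\rangle\ne0$. Except with further probability $2^n\theta$, we have $\langle h,z\circ s\rangle\ne0$ for all $z\in\{\pm1\}^n$. The total excluded probability is $(2^n+n+1)\theta\le\delta$.

For each $z$, put $\mu_z:=-\langle h,b\rangle/\langle h,z\circ s\rangle\ne0$. The vector $\mu_z\,z\circ s+b$ is orthogonal to $h$, so it equals $Ax_z$ for some $x_z$. Then $|s(x_z)|$ is proportional to $|s|$, and hence $\sigma(x_z)=\sigma(x^*)$. Different pairs $\{z,-z\}$ give different points, and there are $2^{n-1}=2^d$ such pairs. ∎

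## References

- [AHSS17] A. Andoni, D. Hsu, K. Shi, X. Sun. Correspondence retrieval. COLT, 2017.
- [ALOW17] Z. Allen-Zhu, Y. Li, R. Oliveira, A. Wigderson. Much faster algorithms for matrix scaling. FOCS, 2017.
- [Bar98] F. Barthe. On a reverse form of the Brascamp–Lieb inequality. Invent. Math., 1998.
- [CMTV17] M. B. Cohen, A. Madry, D. Tsipras, A. Vladu. Matrix scaling and balancing via box constrained Newton's method and interior point methods. FOCS, 2017.
- [DG03] S. Dasgupta, A. Gupta. An elementary proof of a theorem of Johnson and Lindenstrauss. Random Structures & Algorithms, 2003.
- [Doi23] N. Doikov. Minimizing quasi-self-concordant functions by gradient regularization of Newton method. arXiv:2308.14742.
- [DR24] D. Dadush, A. Ramachandran. Strongly polynomial frame scaling to high precision. SODA, 2024. arXiv:2402.04799.
- [FMNW14] M. Fickus, D. G. Mixon, A. A. Nelson, Y. Wang. Phase retrieval from very few measurements. Linear Algebra Appl., 2014.
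- [For02] J. Forster. A linear lower bound on the unbounded error probabilistic communication complexity. J. Comput. Syst. Sci., 2002.
- [GKMV19] J. Gillenwater, A. Kulesza, Z. Mariet, S. Vassilvitskii. A tree-based method for fast repeated sampling of determinantal point processes. ICML, 2019.
- [JLT25] A. Jambulapati, J. Li, K. Tian. Radial isotropic position via an implicit Newton's method. arXiv:2504.05687.
- [KB79] R. Kannan, A. Bachem. Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput., 1979.
- [KLM+14] M. Kapralov, Y. T. Lee, C. Musco, C. Musco, A. Sidford. Single pass spectral sparsification in dynamic streams. FOCS, 2014.
- [LLL82] A. K. Lenstra, H. W. Lenstra, L. Lovász. Factoring polynomials with rational coefficients. Math. Ann., 1982.
- [LMP13] M. Li, G. L. Miller, R. Peng. Iterative row sampling. FOCS, 2013.
- [LO85] J. C. Lagarias, A. M. Odlyzko. Solving low-density subset sum problems. J. ACM, 1985.
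- [Lov73] L. Lovász. Coverings and colorings of hypergraphs. Proc. 4th Southeastern Conference on Combinatorics, Graph Theory, and Computing, 1973.
- [LSW+24] Z. Li, Z. Song, W. Wang, J. Yin, Z. Yu. How to inverting the leverage score distribution? arXiv, April 2024.
- [LSXY24] C. Li, Z. Song, Z. Xu, J. Yin. Inverting the leverage score gradient: an efficient approximate Newton method. arXiv:2408.11267.
- [SS11] D. A. Spielman, N. Srivastava. Graph sparsification by effective resistances. SIAM J. Comput., 2011.
- [ST14] D. A. Spielman, S.-H. Teng. Nearly linear time algorithms for preconditioning and solving symmetric, diagonally dominant linear systems. SIAM J. Matrix Anal. Appl., 2014.
- [SZB21] M. J. Song, I. Zadik, J. Bruna. On the cryptographic hardness of learning single periodic neurons. NeurIPS, 2021.
- [Tro12] J. A. Tropp. User-friendly tail bounds for sums of random matrices. Found. Comput. Math., 2012.
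- [WZ20] D. P. Woodruff, A. Zandieh. Near input sparsity time kernel embeddings via adaptive sampling. ICML, 2020.
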